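# Coupling and the Size of Convex Coverage Sets in Gaussian Coordination Graphs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Linear support solves a multi-objective coordination graph with at most one solver call for each vector in the *convex coverage set* (CCS) and one for each *corner weight*. Coupling between agents makes these calls more expensive. This paper asks whether it also makes them more numerous. We consider $n$ agents with $m\ge2$ actions each, a fixed number $d\ge2$ of objectives, and independent Gaussian payoffs that are identically distributed within each local payoff function. We prove that the expected number of CCS vectors and corner weights is $O((n\sqrt{\log m})^{d-1})$ on *every* graph, whatever the number, scopes and variances of the local payoff functions. Uncoupled agents attain this order. For binary agents with pairwise, equal-variance payoffs, we show that the order remains $n^{d-1}$ on all graphs of bounded average degree, whereas dense coupling can *reduce* it. On the complete graph it is $n^{(d-1)/2}$, up to logarithmic factors.

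**Categories and Subject Descriptors**

I.2.11 [**Distributed Artificial Intelligence**]: multi-agent systems

**General Terms**

Algorithms, Theory

**Keywords**

Multiple objectives, coordination graphs, average-case analysis

## 1. INTRODUCTION

A team of agents must often plan before it knows how its objectives will be weighted. When the weighting is linear, the team needs the *convex coverage set* (CCS), which contains an optimal payoff vector for every weight. When the team payoff is a sum of local terms, the problem is a *multi-objective coordination graph* (MO-CoG).

Roijers, Whiteson and Oliehoek [11, 12] solve MO-CoGs with *variable elimination linear support* (VELS). This method calls *variable elimination* (VE) at the *corner weights* of the optimal scalarized payoff function. It makes at most

$$Q=|CCS|+|\mathcal W_{CCS}|$$

calls, where $\mathcal W_{CCS}$ is the final set of corner weights. The effect of the graph on the cost of one call is well understood: that cost is exponential in the induced width.

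However, their analysis does not say how the graph affects $Q$. In the worst case, every joint action is in the CCS. On sparse random MO-CoGs with two objectives, their experiments show roughly linear growth instead, to 44.5 vectors at 110 agents. For more objectives, their bound on the number of corner weights has order $|CCS|^{\lfloor d/2\rfloor}$. One might therefore expect that a small $Q$ requires both loose couplings and very few objectives.

In this paper, we show that for independent Gaussian payoffs and fixed $d$, the *absence* of coupling is the worst case, up to a constant factor. The table below summarizes our results. Its last four rows assume binary actions and pairwise payoff functions of equal variance, and a tilde hides powers of $\log n$.

| Graph | $\mathbb E\,Q$ and $\mathbb E\lvert CCS\rvert$ |
|---|---|
| Any graph, $m$ actions per agent | $O((n\sqrt{\log m})^{d-1})$ and $\Omega((n\log m)^{(d-1)/2})$ |
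| No coupling, $m$ actions per agent | $\Theta((n\sqrt{\log m})^{d-1})$ |
| Bounded average degree | $\Theta(n^{d-1})$ |
| Disjoint cliques of size $k$ | $\tilde\Theta((n/\sqrt k)^{d-1})$ |
| Typical random graph, edge probability $q\ge2\log n/n$ | $\tilde O((n/q)^{(d-1)/2})$ |
| Complete graph | $\tilde\Theta(n^{(d-1)/2})$ |

The upper bounds share one idea. A corner weight is a tie among several joint actions. We encode any tuple of almost tied joint actions in a small change to the payoffs, from which the tuple can be read back. Since small changes hardly alter probabilities, there cannot be many such tuples.

## 2. BACKGROUND

This section defines the random model and states the external results we use. Throughout, $d\ge2$, logarithms are natural, and $c,C$ are positive constants that depend only on $d$ unless stated otherwise.

### 2.1 Gaussian MO-CoGs

A MO-CoG has $n$ agents, joint actions $a\in\mathcal A=\mathcal A_1\times\dots\times\mathcal A_n$, and a team payoff $\mathbf u(a)=\sum_e\mathbf u^e(a_e)\in\mathbb R^d$ made of $\rho$ local payoff functions. We write $i\in e$ when agent $i$ is in the scope of $\mathbf u^e$. Scopes are nonempty, and each agent has at least two actions and belongs to some scope. The agents are *uncoupled* if all scopes are singletons.

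The CCS consists of the payoff vectors that maximize $\mathbf w\cdot\mathbf u(a)$ for some $\mathbf w$ in the weight simplex. The corner weights are the weights at the vertices of the epigraph of $\max_a\mathbf w\cdot\mathbf u(a)$ over the simplex.

*Definition 1.* A MO-CoG is *Gaussian* if all components of all entries $\mathbf u^e(a_e)$ are independent, with distribution $\mathcal N(\mu_e,\sigma_e^2)$ and $\sigma_e>0$. The graph, $\mu_e$ and $\sigma_e$ are arbitrary.

The means shift all joint actions equally, so we set them to zero. Let $N$ be the number of pairs $(e,a_e)$. Let $v_a\in\mathbb R^N$ have value $\sigma_e$ at each coordinate $(e,a_e)$ selected by $a$, and zero elsewhere. Then $\mathbf u(a)=G^{\top}v_a$ for a standard Gaussian $N\times d$ matrix $G$.

Scalarizing with a fixed weight of unit length gives the payoff $\langle g,v_a\rangle$, where $g=G\mathbf w$ is a standard Gaussian vector. Let $\mathcal C_a$ be the cone of vectors $g$ for which $a$ is optimal. Relabeling actions preserves the distribution, so $\Pr(g\in\mathcal C_a)=1/|\mathcal A|$.

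### 2.2 Pairwise MO-CoGs

*Definition 2.* A Gaussian MO-CoG is *pairwise* if each agent has two actions, the scopes are the edges of a simple graph, and all $\sigma_e=1$.

In this case we write joint actions as $x\in\{\pm1\}^n$ and the degree of agent $i$ as $\delta_i\ge1$. Expand each table in the orthonormal basis $\frac12(1,x_i,x_j,x_ix_j)$. Up to a term that does not depend on $x$, $2\langle g,v_x\rangle$ becomes

$$H(x)=\sum_ih_ix_i+\sum_{\text{edges }ij}J_{ij}x_ix_j .$$

The variables $h_i/\sqrt{\delta_i}$ and $J_{ij}$ are orthonormal linear functions of $g$, and are thus independent standard Gaussians.

For a set $U$ of agents, let $\rho(U)$ be the number of edges inside $U$, and let $J^x(U)$ be the sum of $J_{ij}x_ix_j$ over these edges. If the agents in $U$ switch actions, $H$ decreases by $2X_U(x)$, where

$$X_U(x)=\sum_{i\in U}L_i(x)-2J^x(U),\qquad L_i(x)=x_i\Big(h_i+\sum_jJ_{ij}x_j\Big).\tag{1}$$

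We call $L_i$ the *margin* of agent $i$. Note that $X_U$ is additive over the connected components of $U$.

### 2.3 Tools

Besides textbook inequalities, we use the following results. We write $\chi_j$ for the length of a standard Gaussian vector in $\mathbb R^j$.

*Crofton and Steiner formulas* (see [2]). Let $\mathcal C\subset\mathbb R^N$ be a polyhedral cone that is not a subspace. Let $\nu_j(\mathcal C)$ be the probability that the projection of $g$ onto $\mathcal C$ lies in the relative interior of a face of codimension $j$. Given such a projection, $\operatorname{dist}(g,\mathcal C)$ is distributed as $\chi_j$. A uniformly random subspace of dimension $d<N$ meets $\mathcal C\setminus\{0\}$ with probability $2(\nu_{d-1}+\nu_{d-3}+\cdots)$.

*Borell's theorem* [5]. Let $g,g'$ be jointly Gaussian standard vectors with cross-covariance $(\cos\theta)I$, where $0\le\theta\le\pi/2$. Among sets of a given Gaussian measure, a half-space maximizes the probability of containing both.

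## 3. COUNTING THROUGH NEAR-TIES

In this section, we reduce questions about the whole weight simplex to questions about one or two scalarized problems.

### 3.1 Upper Bounds

*Definition 3.* A joint action $a$ is *$t$-near* at $g$ if $\operatorname{dist}(g,\mathcal C_a)\le t$. The number of $t$-near joint actions is $K_t\ge1$.

The next lemma lets us treat typical and atypical payoffs separately. For a measurable $\mathcal T\subseteq\mathbb R^N$, let $\mathcal T^\circ$ be the set of points whose closed ball of radius $1/4$ lies in $\mathcal T$.

**LEMMA 1.** *In a Gaussian MO-CoG, for all $s,t\in(0,1/8]$,*

$$\mathbb E|\mathcal W_{CCS}|\le C\,t^{1-d}\,\mathbb E[K_t^d\mathbf 1_{g\in\mathcal T}]+C\,s^{1-d}\,\mathbb E[K_s^d\mathbf 1_{g\notin\mathcal T^\circ}].$$

*The same bound holds for $\mathbb E|CCS|$ with first powers in place of $d$-th powers.*

PROOF. We start with a standard calculation for random projections (cf. [1]). For a face $F$ of $\operatorname{conv}\{v_a\}$, let $\Pi_F$ project onto the linear space parallel to $F$. The normal cone $\mathcal C_F$ lies in $\ker\Pi_F$, on which we denote the standard Gaussian measure by $\gamma_F$.

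Let $\mathbf w$ be a corner weight with $j+1$ nonzero entries, and let $F$ be the face that maximizes $\langle G\mathbf w,\cdot\rangle$. Up to scaling, $\mathbf w$ is the only solution of $\Pi_FG\mathbf w=0$ on these coordinates. Otherwise the optimal payoff would be affine on an open segment through $\mathbf w$. Gaussian matrices have full rank, so $\dim F=j$ almost surely.

Now fix $F$ and the $j+1$ coordinates. By sign symmetry of the columns, a positive solution exists with probability $2^{-j}$. Scaled to unit length, it depends only on $\Pi_FG$, so $G\mathbf w$ has conditional law $\gamma_F$. Hence

$$\mathbb E|\mathcal W_{CCS}|\le\sum_{j=0}^{d-1}\binom d{j+1}2^{-j}\sum_{\dim F=j}\gamma_F(\mathcal C_F).\tag{2}$$

Let $\mathcal G$ be the set of points whose closed ball of radius $1/8$ lies in $\mathcal T$. The event that $g-\Pi_Fg\in\mathcal C_F\cap\mathcal G$ and $\|\Pi_Fg\|\le t$ has probability

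$$\gamma_F(\mathcal C_F\cap\mathcal G)\Pr(\chi_j\le t)\ge c\,t^{d-1}\gamma_F(\mathcal C_F\cap\mathcal G).$$

On this event, $g\in\mathcal T$ and all vertices of $F$ are $t$-near. A $j$-dimensional face is determined by $j+1$ affinely independent vertices, so for each $j$ at most $K_t^d$ such events occur together. This gives the first term. The same argument with $\mathcal C_F\setminus\mathcal G$ and $s$ gives the second, since a point within distance $s$ of the complement of $\mathcal G$ is not in $\mathcal T^\circ$.

For the CCS, we may assume $d<N$, since otherwise $|\mathcal A|\le2^d$. If $\mathbf u(a)\in CCS$, the column space of $G$ meets $\mathcal C_a\setminus\{0\}$. Thus $\mathbb E|CCS|\le2\sum_a\sum_{j<d}\nu_j(\mathcal C_a)$. Split each $\nu_j(\mathcal C_a)$ according to whether the projection of $g$ lies in $\mathcal G$. The first part times $\Pr(\chi_j\le t)$ is at most $\Pr(a\text{ is }t\text{-near},\,g\in\mathcal T)$. The second part times $\Pr(\chi_j\le s)$ is at most $\Pr(a\text{ is }s\text{-near},\,g\notin\mathcal T^\circ)$. Summing over $a$ completes the proof. □

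### 3.2 Lower Bounds

Let $\operatorname{same}(\theta)$ be the probability that two fixed weights at angle $\theta$ have the same optimal joint action.

**LEMMA 2.** *If $R>0$ and $\operatorname{same}(\theta)\le e^{-R\theta}$ on $[0,\pi/2]$, then $\mathbb E|CCS|\ge cR^{d-1}$.*

PROOF. Given the payoffs, let $p_a$ be the fraction of nonnegative unit vectors at which $a$ is optimal. By Cauchy–Schwarz, $|CCS|\ge1/\sum_ap_a^2$ almost surely. The angle between two independent uniform nonnegative unit vectors has density at most $C\theta^{d-2}$. Therefore

$$\mathbb E\sum_ap_a^2\le C\int_0^\infty\theta^{d-2}e^{-R\theta}\,d\theta\le CR^{1-d},$$

and Jensen's inequality gives the claim. □

## 4. ANALYSIS

We now apply these reductions to arbitrary, sparse and dense graphs, and then compare the results with earlier bounds.

### 4.1 Arbitrary Graphs

Let $M=\sqrt{n\log|\mathcal A|}$, and let $s_i^2=\sum_{e\ni i}\sigma_e^2$ be the total variance around agent $i$. Our encoding extends the injection in Ta-Shma's proof of the isolation lemma [13] to tuples. Its weights are in the spirit of those used in cut sparsification [3].

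**LEMMA 3.** *In a Gaussian MO-CoG, $\mathbb EK_t^p\le9$ for every integer $p\ge1$ and $0<t\le2^{-p-1}/M$.*

PROOF. Let $s_e=\min_{i\in e}s_i$. Define a *bonus* $z_a\in\mathbb R^N$ with value $\sigma_e/s_e$ at each coordinate selected by $a$, and zero elsewhere. Then

$$\|z_a\|^2=\sum_e\frac{\sigma_e^2}{s_e^2}\le\sum_i\sum_{e\ni i}\frac{\sigma_e^2}{s_i^2}=n .$$

For $a\ne b$, let $V=\sum_{e:a_e\ne b_e}\sigma_e^2$, so that $\|v_a-v_b\|^2=2V$. Each $e$ in this sum contains an agent $i$ with $a_i\ne b_i$, so $s_e^2\le s_i^2\le V$. Hence

$$D(a,b):=\langle z_a,v_a-v_b\rangle=\sum_{e:a_e\ne b_e}\frac{\sigma_e^2}{s_e}\ge\sqrt V .$$

Consequently, a $t$-near $a$ satisfies $\langle g,v_a-v_b\rangle\ge-\sqrt2\,tD(a,b)$. Comparing term by term also gives $|\langle z_{a'},v_a-v_b\rangle|\le D(a,b)$ for every $a'$.

Fix a tuple $(a^1,\dots,a^p)$, and let $E$ be the set of $g$ at which all its members are $t$-near. For $g\in E$, put $g_0=g$ and $g_l=g_{l-1}+2^ltz_{a^l}$. For all $b\ne a^l$,

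$$\langle g_l,v_{a^l}-v_b\rangle\ge\big(2^l-(2^l-2)-\sqrt2\big)\,tD(a^l,b)>0 .$$

Thus $a^l$ is the unique optimum at $g_l$. We can therefore recover the tuple from $g_p$ alone, by repeatedly finding the optimum and subtracting its bonus. Writing $\zeta=\sum_l2^ltz_{a^l}$, it follows that the sets $E+\zeta$ of different tuples are disjoint.

Let $Z=\max_a\langle g,z_a\rangle$ and $\lambda=(2^{p+1}-2)t\le1/M$. Translating the Gaussian density gives

$$\mathbb EK_t^p=\sum_{\text{tuples}}\mathbb E\big[\mathbf 1_{g\in E+\zeta}\,e^{\langle g,\zeta\rangle-\|\zeta\|^2/2}\big]\le\mathbb Ee^{\lambda Z}.$$

The function $Z$ is $\sqrt n$-Lipschitz, and $\mathbb EZ\le\sqrt2M$. By Gaussian concentration, $\mathbb Ee^{\lambda Z}\le\exp(\sqrt2+1/(2\log2))<9$. □

**THEOREM 1.** *Every Gaussian MO-CoG satisfies $\mathbb EQ\le C(n\log|\mathcal A|)^{(d-1)/2}$.*

PROOF. Apply Lemma 1 with $\mathcal T=\mathbb R^N$ and $t=2^{-2d-1}/M$, and then Lemma 3. □

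The bound does not involve $\rho$, the scopes, the variances or the induced width. We next show that it is attained.

**THEOREM 2.** *If the connected components of a Gaussian MO-CoG have joint action sets $\mathcal A^{(1)},\mathcal A^{(2)},\dots$, then*

$$\mathbb E|CCS|\ge c\Big(\sum_k\sqrt{\log|\mathcal A^{(k)}|}\Big)^{d-1}.$$

PROOF. The function $\operatorname{same}(\theta)$ is a product over components. By Lemma 2, it suffices to prove $\operatorname{same}(\theta)\le\exp(-c\theta\sqrt{\log|\mathcal A|})$ for one component.

Choose $r\ge0$ so that a standard Gaussian exceeds $r$ with probability $1/|\mathcal A|$. Apply Borell's theorem to each $\mathcal C_a$ and compute the half-space probability in polar coordinates. This gives $\operatorname{same}(\theta)\le f(\theta)/f(0)$, where

$$f(\theta)=\frac1\pi\int_{\theta/2}^{\pi/2}\exp\Big(-\frac{r^2}{2\cos^2\psi}\Big)d\psi,\qquad f(0)=\frac1{|\mathcal A|}.$$

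The integrand is log-concave, and hence so is $f$. Therefore $f(\theta)/f(0)\le\exp(\theta f'(0)/f(0))$. Finally, the usual Gaussian tail estimates give

$$-\frac{f'(0)}{f(0)}=\frac{|\mathcal A|\,e^{-r^2/2}}{2\pi}\ge c(1+r)\ge c\sqrt{\log|\mathcal A|}.\qquad\square$$

**COROLLARY 1.** *Among Gaussian MO-CoGs with $n$ agents and $m$ actions per agent, uncoupled ones maximize $\mathbb EQ$ and $\mathbb E|CCS|$ up to a factor that depends only on $d$.*

PROOF. For uncoupled agents, Theorems 1 and 2 both give order $(n\sqrt{\log m})^{d-1}$. □

In one case, the perimeter argument used by Black and Criado [4] removes the constant factor.

**THEOREM 3.** *Suppose a Gaussian MO-CoG has two objectives, two actions per agent, and $s_1=\dots=s_n$. Then $\mathbb E|CCS|\le1+n/2$, with equality for uncoupled agents.*

PROOF. Almost surely, $|CCS|$ is one more than the number of interior corner weights. By the $j=1$ term of (2), the latter has expectation at most $\frac12\sum_F\gamma_F(\mathcal C_F)$, where $F$ ranges over the edges of $\operatorname{conv}\{v_a\}$.

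The two standard formulas for the first intrinsic volume give

$$\sum_F\operatorname{length}(F)\,\gamma_F(\mathcal C_F)=\sqrt{2\pi}\;\mathbb E\max_a\langle g,v_a\rangle .$$

Each edge has length at least $\sqrt2s_1$. Furthermore, $\|v_a-v_b\|^2\le2s_1^2|\{i:a_i\ne b_i\}|$, so the Sudakov–Fernique inequality bounds the expected maximum by its uncoupled value $ns_1/\sqrt\pi$. Thus $\sum_F\gamma_F(\mathcal C_F)\le n$. Without coupling, each agent contributes its own interior corner weight with probability $1/2$. □

### 4.2 Sparse Graphs

For a connected graph with binary actions, Theorem 2 gives only $n^{(d-1)/2}$. When the graph is sparse, however, many agents behave like uncoupled ones with constant probability.

**THEOREM 4.** *A pairwise Gaussian MO-CoG with $\rho\le Dn$ satisfies $\mathbb E|CCS|\ge cn^{d-1}$, where $c$ depends only on $d$ and $D$.*

PROOF. At least $n/2$ agents have degree at most $4D$. Among them, choose an independent set $I$ with $|I|\ge cn$. Let $x^*$ maximize $H$. We first show that

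$$\Pr(L_i(x^*)<y)\ge cy\qquad\text{for }i\in I,\ 0\le y\le1.\tag{3}$$

Let $H^-$ consist of the terms of $H$ that do not involve $x_i$, let $x^-$ maximize it, and let $\eta=1/(4D)$. For a neighbor $j$ of $i$, the difference $\max_{x_j=1}H^--\max_{x_j=-1}H^-$ is $2h_j$ plus a term independent of $h_j$. It lies in $[-\eta,\eta]$ with probability at most $\eta/2$. So with probability at least $1/2$, it lies outside this interval for every neighbor. Independently, $\sum_j|J_{ij}|\le\eta/2$ with probability at least $c$.

Optimizing $x_i$ adds $|h_i+\sum_jJ_{ij}x_j|$ to $H^-$. On the two events, this term varies by at most $\eta$, so $x^*$ agrees with $x^-$ on the neighbors of $i$ for every $h_i$. Hence $L_i(x^*)=|h_i+\sum_jJ_{ij}x_j^-|$, and integrating over $h_i$ proves (3).

Now fix $x$, and regard each $L_i=L_i(x)$ as a linear function of $g$. For $i\in I$, these functions are independent Gaussians. For $\mathbf y\in[0,\infty)^I$, let

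$$\Psi(\mathbf y)=2^n\Pr(g\in\mathcal C_x,\ L_i\ge y_i\text{ for all }i\in I).$$

Then $\Psi(0)=1$. By symmetry, (3) and inclusion–exclusion, $\Psi(\lambda\mathbf y)\le1-c\lambda\sum_iy_i+O(\lambda^2)$ as $\lambda\downarrow0$, for fixed $n$ and $\mathbf y$. Since $\Psi$ is log-concave by Prékopa's theorem, $\Psi(\mathbf y)\le\exp(-c\sum_iy_i)$.

Two scalarizations at angle $\theta$ can be written as $g\cos\frac\theta2\pm g'\sin\frac\theta2$, with $g,g'$ independent. If both lie in $\mathcal C_x$, then $g\in\mathcal C_x$ and $L_i(g)\ge|L_i(g')|\tan\frac\theta2$. Thus

$$\operatorname{same}(\theta)\le\prod_{i\in I}\mathbb E\exp\big(-c|L_i(g')|\tan\tfrac\theta2\big)\le e^{-cn\theta},$$

and Lemma 2 applies. □

### 4.3 Dense Graphs

The bonus in Lemma 3 treats all agents alike. In a dense graph this is wasteful. If many interacting agents had small margins, some of them could gain by switching together. Few agents can therefore have small margins, and we can concentrate the bonus on those.

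Throughout this subsection the MO-CoG is pairwise, with maximum degree $\Delta$. Let $\alpha(U)$ be the independence number of the subgraph induced by $U$, and let $\alpha$ be that of the whole graph. For corner weights we also need

$$\Lambda=\max_{U\text{ connected}}\frac{\alpha(U)}{|U|}\Big(1+\frac{\rho(U)}{|U|}\Big)\ge1,$$

which measures how far independent sets can exceed Turán's lower bound.

Let $\kappa=\kappa_0\sqrt{\log n}$, with $\kappa_0$ sufficiently large in terms of $d$. Call an edge *strong* if $|J_{ij}|\ge1/4$. The *typical set* $\mathcal T$ consists of the $g$ that satisfy:

- (T1) $|h_i|\le\kappa\sqrt{\delta_i}$ for all $i$.
- (T2) $|J^x(U)|\le\kappa\sqrt{|U|\rho(U)}$ for all $x$ and $U$.
- (T3) If $\rho(U)\ge\kappa^2|U|$, at least half of the edges inside $U$ are strong.

If these conditions hold with $\kappa/2$ in (T1) and (T2), and with $1/2$ as the threshold for strong edges, then $g\in\mathcal T^\circ$. For a given set of size $k$ with given signs, each stricter condition fails with probability at most $2e^{-c\kappa^2k}$. For (T3), this is Hoeffding's inequality with $\Pr(|J_{ij}|\ge1/2)>0.6$. There are at most $(2n)^k$ signed sets of size $k$, so

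$$\Pr(g\notin\mathcal T^\circ)\le n^{-2d}.\tag{4}$$

In the next two lemmas, we fix $J$ satisfying (T2) and (T3), and vary only $h$.

*Definition 4.* Let $\phi(U)=|U|/\sqrt{1+\rho(U)/|U|}$. A joint action $x$ is *$\tau$-stable* at $h$ if $X_U(x)\ge-\tau\phi(U)$ for all nonempty connected $U$. The *softness* of agent $i$ is $\omega_i(x,h)=1/(1+\max\{L_i(x),0\})$.

Note that $\sqrt{|U|}\le\phi(U)\le|U|$. As a linear function of $g$, $X_U(x)$ is nonnegative on $\mathcal C_x$ and has norm at most $\sqrt{2\Delta|U|}$. Hence every $t$-near joint action is $t\sqrt{2\Delta}$-stable.

The following lemma adapts the *pseudogap* argument for spin glasses [10] to general graphs.

**LEMMA 4.** *If $x$ is $1$-stable at $h$, then $\sum_{i\in V}\omega_i^2\le\kappa^{18}\alpha(V)$ for every nonempty set $V$ of agents.*

PROOF. Fix $\ell\ge1$, and suppose $S=\{i\in V:L_i\le\ell\}$ is nonempty. Stability and additivity over components give $X_U\ge-|U|$ for all $U$. By (1),

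$$J^x(U)\le\ell|U|\qquad\text{for all }U\subseteq S.\tag{5}$$

Let $\beta$ be the largest value of $\rho(U)/|U|$ over nonempty $U\subseteq S$. We claim that $\beta\le C\kappa^{16}\ell^2$, and may assume $\beta\ge\kappa^{10}$.

By (T3), a maximizing $U$ has at least $\beta|U|/2$ strong edges. Repeatedly deleting agents with fewer than $\beta/2$ strong edges therefore leaves a nonempty set $R$. Each agent in $R$ has at least $\beta/2$ strong edges inside $R$. Moreover $\rho(R)\le\beta|R|$, so $|J^x(R)|\le\kappa\sqrt\beta|R|$.

Independently place each agent of $R$ in $U_1$ with probability $q_1=\kappa^{-10}$, in $U_2$ with probability $q_2=\kappa^{-13}$, and otherwise in neither. Let $Y_i=\sum_{j\in U_1}J_{ij}x_ix_j$, let $U_2^+=\{i\in U_2:Y_i>0\}$, and let $U=U_1\cup U_2^+$. Then

$$J^x(U)=\Big(J^x(U_1)+\frac12\sum_{i\in U_2}Y_i\Big)+\frac12\sum_{i\in U_2}|Y_i|+J^x(U_2^+).$$

We bound the expectations of these three terms.

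1. The first has expectation $(q_1^2+q_1q_2)J^x(R)\ge-2\kappa^{-19}\sqrt\beta|R|$.
2. For the second, symmetrize $Y_i$ using an independent copy of $U_1$. Khintchine's inequality gives $\mathbb E|Y_i|\ge c\,\mathbb E\sqrt{B_i}$, where $B_i$ counts the strong neighbors of $i$ that lie in exactly one copy. This count is binomial with mean at least $q_1\beta/2\ge1/2$, so $\mathbb E|Y_i|\ge c\sqrt{q_1\beta}$. Since $Y_i$ is independent of the placement of $i$, the term has expectation at least $c\kappa^{-18}\sqrt\beta|R|$.
3. By (T2), the third is at least $-\kappa\sqrt{|U_2|\rho(U_2)}$. By Cauchy–Schwarz, its expectation is at least $-\kappa q_2^{3/2}\sqrt\beta|R|=-\kappa^{-18.5}\sqrt\beta|R|$.

For large $\kappa_0$, the second term dominates. On the other hand, (5) gives $\mathbb EJ^x(U)\le2\kappa^{-10}\ell|R|$. Thus $\sqrt\beta\le C\kappa^8\ell$, as claimed.

Turán's theorem now gives $|S|\le(2\beta+1)\alpha(S)\le C\kappa^{16}\ell^2\alpha(V)$. So the agents with $L_i\le1$, and those in each dyadic range $\ell/2<L_i\le\ell$, contribute at most $C\kappa^{16}\alpha(V)$ to $\sum\omega_i^2$. The agents with $L_i>n$ contribute at most $1$ in total. The sum is at most $C\kappa^{16}\alpha(V)\log n\le\kappa^{18}\alpha(V)$. □

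For $0<b<1$, define the new bonus by

$$\Phi_{x,b}(h)_i=h_i+b\,x_i\,\omega_i(x,h).$$

The $i$-th coordinate depends only on $h_i$, with derivative between $1-b\omega_i^2$ and $1$. Hence $\Phi_{x,b}$ is a piecewise smooth bijection of $\mathbb R^n$. Let $B=6\kappa^{10}\sqrt\Lambda$.

**LEMMA 5.** *Let $x$ be $\tau$-stable at $h$, where $0<b=5\kappa\tau\le1/(\kappa^{18}\alpha)$, and let $h'=\Phi_{x,b}(h)$.*

1. *The joint action $x$ is the unique optimum at $h'$.*
2. *Every joint action that is $\tau$-stable at $h$ is $B\tau$-stable at $h'$.*
3. *If $|h_i|\le2\kappa\sqrt{\delta_i}$ for all $i$, then the density $f$ of $h$ satisfies $f(h')\det\nabla\Phi_{x,b}(h)\ge e^{-3}f(h)$ wherever the derivative exists.*

PROOF. Let $U$ be connected. The bonus raises $X_U(x)$ by $b\sum_{i\in U}\omega_i>0$, so for the first claim we need only consider $X_U(x)<0$. Then (1) and (T2) give $\sum_{i\in U}L_i\le2\kappa\sqrt{|U|\rho(U)}$. Stability for singletons gives $L_i\ge-1$, so $1/\omega_i\le2+L_i$. The average of $1/\omega_i$ over $U$ is thus at most $4\kappa\sqrt{1+\rho(U)/|U|}$. By convexity, $\sum_{i\in U}\omega_i\ge\phi(U)/(4\kappa)$. The new value of $X_U(x)$ is at least $\tau\phi(U)/4>0$.

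For the second claim, the bonus changes $X_U(x')$, for any $x'$, by at most

$$b\sum_{i\in U}\omega_i\le b\kappa^9\sqrt{|U|\alpha(U)}\le5\kappa^{10}\sqrt\Lambda\,\tau\phi(U).$$

Here we used Cauchy–Schwarz, Lemma 4 and the definition of $\Lambda$.

For the third claim, the logarithm of the determinant is at least $-2b\sum_i\omega_i^2\ge-2$. The Caro–Wei inequality $\sum_i1/(\delta_i+1)\le\alpha$ gives $\sum_i1/\delta_i\le2\alpha$. By Cauchy–Schwarz and Lemma 4,

$$\log\frac{f(h)}{f(h')}\le\sum_i\frac{b|h_i|\omega_i+b^2\omega_i^2/2}{\delta_i}\le2\sqrt2\,\kappa^{10}b\alpha+\frac12\le1.\qquad\square$$

**THEOREM 5.** *Every pairwise Gaussian MO-CoG satisfies*

$$\mathbb E|CCS|\le C\big(\alpha\sqrt\Delta\,\log^{10}n\big)^{d-1},$$

$$\mathbb EQ\le C\big(\alpha\sqrt\Delta\,\log^{10}n\big)^{d-1}\big(\sqrt\Lambda\,\log^5n\big)^{(d-1)^2}.$$

PROOF. For $p\in\{1,d\}$, choose $t$ and $b_1,\dots,b_p$ by

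$$1/t=5\sqrt2\,\kappa^{19}B^{p-1}\alpha\sqrt\Delta,\qquad b_l=5\kappa B^{l-1}t\sqrt{2\Delta}.$$

Then $b_p=1/(\kappa^{18}\alpha)$ and $\sum_lb_l\le1$.

Condition on any $J$ satisfying (T2) and (T3). For a tuple $(x^1,\dots,x^p)$, let $E$ be the set of $h$ that satisfy (T1) and at which all members are $t$-near. Apply $\Phi_{x^1,b_1},\dots,\Phi_{x^p,b_p}$ to $h\in E$, in this order.

By induction, all members are $B^{l-1}t\sqrt{2\Delta}$-stable before step $l$, and no coordinate has moved by more than $1$. All three parts of Lemma 5 therefore apply at each step. In particular, $x^l$ is the unique optimum after step $l$. We can recover the tuple from the final vector by repeatedly finding the optimum and inverting its bonus.

The images of the sets $E$ are thus disjoint, and each has probability at least $e^{-3p}\Pr(E)$. Summing over tuples and integrating over $J$ gives

$$\mathbb E[K_t^p\mathbf 1_{g\in\mathcal T}]\le e^{3p}.$$

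Now apply Lemma 1 with $s=2^{-2d-1}/M$, using $p=1$ for the CCS and $p=d$ for the corner weights. Its first term is at most $Ct^{1-d}$, which has the stated order. By Cauchy–Schwarz, Lemma 3 and (4), its second term is at most $Cn^{d-1}\cdot3n^{-d}\le C$. □

**COROLLARY 2.** *For pairwise Gaussian MO-CoGs and fixed $d$, both $\mathbb EQ$ and $\mathbb E|CCS|$ are:*

1. *$\tilde\Theta((n/\sqrt k)^{d-1})$ on disjoint cliques of size $k\ge2$, and in particular $\tilde\Theta(n^{(d-1)/2})$ on the complete graph;*
2. *$\tilde O((n/q)^{(d-1)/2})$, with probability tending to one over the graph, when edges are present independently with probability $q\ge2\log n/n$.*

PROOF. Disjoint cliques have $\alpha=n/k$, $\Delta=k-1$ and $\Lambda=1$, so Theorems 2 and 5 give the first claim.

For the random graph, Chernoff and union bounds show that the following hold with probability tending to one. No agent is isolated, $\Delta\le Cqn$, $\alpha\le C\log n/q$, and $\rho(U)\le q|U|^2+C|U|\log n$ for all $U$. Hence $\Lambda\le1+C\log n+q\alpha\le C\log n$, and Theorem 5 applies. □

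### 4.4 Comparison to Earlier Bounds

Even given a CCS of size $n^{d-1}$, the bound on corner weights in [11] has order $n^{(d-1)\lfloor d/2\rfloor}$. For Gaussian payoffs and bounded action sets, Theorem 1 replaces this with $n^{d-1}$ in expectation.

The closest geometric result is due to Black and Criado [4]. They bound the expected number of vertices of a random planar projection of a polytope in $\mathbb R^N$ by $O(\sqrt N)$ times the ratio of its diameter to its shortest edge. For $d=2$ and pairwise MO-CoGs, this already gives $O(n)$ on sparse graphs. On the complete graph it gives $O(n^{3/2})$, whereas the true order is $\tilde\Theta(\sqrt n)$.

Smoothed analysis covers more general distributions, but its bounds depend on the number of random coefficients. Kelner and Nikolova [8] give polynomial bounds for fixed-dimensional projections of integral polytopes. For fixed bounded quasiconcave densities on $[-1,1]$, Brunsch and Röglin [6] bound the expected size of the Pareto front by $O(N^{2(d-1)})$. In a MO-CoG, $N$ can be exponential in $n$. The order $n^{d-1}$ for uncoupled binary agents is a classical zonotope count, which Goyal and Rademacher [7] use to bound Pareto fronts from below.

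On the complete graph, $H$ is a Sherrington–Kirkpatrick spin glass in a random field. Le Doussal, Müller and Wiese [9] use the replica method to predict how the ground state of this spin glass jumps as a uniform field varies. Theorem 5 concerns general graphs and $d-1$ parameters, where ties among several joint actions must be controlled together.

## 5. DISCUSSION & CONCLUSIONS

We asked whether coupling increases the number of calls that linear support makes. For Gaussian MO-CoGs with a fixed number of objectives and equally large action sets, the expected count $\mathbb EQ$ exceeds its uncoupled value by at most a constant factor. For pairwise ones, sparse graphs keep the uncoupled order, while the complete graph reduces it to roughly its square root. This does not make dense problems easier, since each VE call can then take exponential time. It does mean that the computed CCS is smaller to store and search.

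Theorems 1 and 4 give linear growth for two objectives and $\rho=1.5n$, which agrees with the measurements in [11]. Those experiments use uniform payoffs [12], however, and our proofs rely on the Gaussian distribution. They also do not cover structured benchmarks such as Mining Day.

Two questions remain for future work. First, the bound for random graphs is tight up to logarithms when $q$ is constant, but we have no matching lower bound at intermediate densities. Second, we do not know whether the exact bound of Theorem 3 holds without the assumption $s_1=\dots=s_n$.
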